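# Shortest Patterns and Coupling Times for Products of Random Matrices in the (max,+) Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x(n+1)=A(n)\otimes x(n)$, where the $A(n)$ are i.i.d. $k\times k$ matrices with integer entries between $0$ and $W$. By results of Mairesse, the system couples in finite time exactly when some product of matrices from the support, called a pattern, has rank 1. An equivalent condition is that some pattern has a unique periodic regime. We determine how far this criterion can be made quantitative.

For fixed $k\ge2$, among the systems that couple, the shortest pattern with a unique periodic regime has worst-case length of order $W^{\lfloor k/2\rfloor-1}$. The shortest pattern of rank 1 has worst-case length of order $W^{\lfloor k/2\rfloor}$. For fixed $k\ge3$, if each matrix of the support has probability at least $p$, where $p\le1/k$, the worst mean coupling time is $p^{-\Theta(W^{\lfloor (k-1)/2\rfloor})}$. The lower bounds come from two copies of a (max,+) linear counter. The matching upper bounds hold for any number of matrices.

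## 1 Introduction

Our object of study is the recursion

$$x_i(n+1)=\max_j\,\bigl(A_{ij}(n)+x_j(n)\bigr),\qquad 1\le i\le k, \tag{1}$$

or $x(n+1)=A(n)\otimes x(n)$ in (max,+) notation. It governs the daters of event graphs, task graphs and cyclic queueing networks [2]. We take the matrices $A(n)$ i.i.d., with a finite support $\mathcal A$. A product of matrices of $\mathcal A$ is called a *pattern*.

Mairesse [13, Theorem 6.8] proved that the differences $x_i(n)-x_j(n)$ couple with a unique stationary regime as soon as one pattern has a unique periodic regime. Such a pattern is called *scs1-cyc1*. Its large powers have rank 1, so they erase the initial condition. For rational entries he also gave a converse [13, Theorem 7.1]. The existence of a pattern of rank 1 is now called the *memory loss property*. It is generic [14], it implies analyticity of the Lyapunov exponent in the probabilities [8], and it is used for perfect simulation [3].

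These results do not say how long the pattern must be, or how long coupling takes. Suppose that the entries are integers between $0$ and $W$; finite rational entries reduce to this case by a change of origin and unit. For fixed $k$ and large $W$, we obtain the following worst cases among models with the memory loss property.

- The shortest scs1-cyc1 pattern has length $\Theta(W^{\lfloor k/2\rfloor-1})$, for $k\ge2$.
- The shortest pattern of rank 1 has length $\Theta(W^{\lfloor k/2\rfloor})$, for $k\ge2$.
- The logarithm of the mean coupling time is $\Theta(W^{\lfloor (k-1)/2\rfloor}\log(1/p))$, for $k\ge3$. Here $p\le 1/k$ is a lower bound on the probabilities of the matrices.

The second item is a (max,+) analogue of Černý's problem on reset words [5].

Let us compare with earlier work. For a single matrix, the transient of the powers is well understood, and it is at most linear in $W$; see Hartmann & Arguelles [10] and Merlet, Nowak & Sergeev [16]. Kennedy-Cochran-Patrick, Sergeev & Berežný [11] treat products of different matrices that share one critical loop. In general, the projective semigroup generated by $\mathcal A$ is finite (Gaubert [7]), and counting its elements bounds both lengths by $(2W+1)^{k^2}$. For finite entries and fixed $k$, we know of no earlier lower bound superlinear in $W$. When entries $-\infty$ are allowed freely, Daviaud, Guillon & Merlet [6] show that the existence of a product of ultimate rank 1 is undecidable.

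The projective state space of (1) has about $W^{k-1}$ integer points, so the exponent $k/2$ calls for an explanation. Informally, as long as no scs1-cyc1 pattern appears, optimal paths come in disjoint pairs of equal weight. Whatever the system remembers must then be stored twice. Our examples store a counter twice, and the converse theorems show that one cannot do better.

Section 2 describes the counter. Sections 3 and 4 collect the algebraic tools. Section 5 states the results and proves the lower bounds. The upper bounds are in Section 6, and Section 7 extends them to some matrices with infinite entries. The two longest proofs are deferred to the Appendix.

## 2 A Motivating Model

Fix integers $\ell,b\ge1$. A state of the counter is an element of

$$\mathcal K=\{x\in\mathbb Z^\ell:\ 0\le x_i-x_{i+1}\le b\ \text{ for } i<\ell\}.$$

Its *digits* are the numbers $x_i-x_{i+1}$, and its *value* is

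$$V(x)=\sum_{i<\ell}(x_i-x_{i+1})(b+1)^{i-1}.$$

The vector $x^*=((\ell-1)b,\dots,b,0)$ has the largest value, $(b+1)^{\ell-1}-1$. A scalar added to a vector is added to each coordinate.

For $j<\ell$, put $m=\max(x_1-1,x_{j+1})$ and define

$$(F_jx)_i=\begin{cases}m+(j-i)b,& i\le j,\\ \max\bigl(x_i,\ m+(j-i)b\bigr),& i>j.\end{cases}$$

Define also two reset maps,

$$F_\ell x=x^*+(x_1-1),\qquad F'_\ell x=x^*+\max(x_1-1,x_\ell).$$

All these maps are (max,+) linear. Each row of their matrices has a finite entry, and the finite entries are integers in $[-\ell b,\ell b]$.

**Lemma 2.1.** *These maps preserve $\mathcal K$. For $x\in\mathcal K$:*

1. *If $j<\ell$, then $V(F_jx)\ge V(x)-1$ and $(F_jx)_\ell\ge x_\ell$. If $V(x)>0$, some $j<\ell$ gives equality in both.*
2. *If $V(x)=0$, then $(F_\ell x)_\ell=x_\ell-1$ and $F'_\ell x=F_\ell x+1$. Otherwise $(F_\ell x)_\ell\ge x_\ell$ and $F'_\ell x=F_\ell x$.*

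*Proof.* Let $j<\ell$. We have $m<x_j$ exactly when $x_1=x_j>x_{j+1}$, that is, when digit $j$ is the lowest non-zero digit. Then $m=x_j-1$ and the coordinates beyond $j$ do not move. Digit $j$ drops by one and the lower digits go from $0$ to $b$. Thus $V$ drops by exactly one.

If $m\ge x_j$, let $l\ge j$ be the last index with $m+(j-l)b\ge x_l$. The sequence $m+(j-i)b-x_i$ is non-increasing in $i$. So the new coordinates are $m+(j-i)b$ for $i\le l$, and $x_i$ for $i>l$. The digits below $l$ become $b$. Digit $l$, if it exists, does not decrease and remains at most $b$. The other digits are unchanged, so $V$ does not decrease.

Part 2 holds because $V(x)=0$ is equivalent to $x_1=x_\ell$. ∎

Apply the maps $F_1,\dots,F_\ell$ in any order, starting from $x^*$. Call a *tick* an application of $F_\ell$ to a state of value $0$. By Lemma 2.1,

$$\text{the first tick, and each further tick, requires at least }(b+1)^{\ell-1}\text{ steps.}\tag{2}$$

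The lemma also provides a sequence of maps $F_j$, $j<\ell$, which takes $x^*$ to the zero vector. We call it the *countdown*.

## 3 (max,+) Algebra

We write $a\oplus b=\max(a,b)$ and $(XY)_{ij}=\max_l(X_{il}+Y_{lj})$. Products and powers of matrices are taken in this sense, and arithmetic on scalars is the usual one. The graph of a matrix $M$ has an arc $j\to i$ of weight $M_{ij}$. An entry of a product is the largest weight of a path using one arc from each factor, from right to left.

**Definition 3.1.** A *model of size $(k,W)$* is a non-empty set $\mathcal A$ of $k\times k$ matrices with entries in $\{0,\dots,W\}$, where $W\ge1$. Its elements are *letters*. A word $w$ has length $|w|$ and also stands for the product of its letters; the rightmost letter acts first. A *pattern* is a non-empty word.

Adding a constant to all entries of a letter affects none of our questions. So any interval of length $W$ may replace $[0,W]$.

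The *spread* of a vector is its largest coordinate minus its smallest. A maximum of vectors of spread at most $W$ has spread at most $W$. Hence

$$\text{every row and every column of a pattern has spread at most }W.\tag{3}$$

**Definition 3.2.** A matrix with finite entries has *rank 1* if $M_{ij}=a_i+a'_j$ for some vectors $a,a'$. A model has the *memory loss property* (MLP) if one of its patterns has rank 1. For i.i.d. letters $A(n)$, the *coupling time* is

$$\tau=\inf\{n\ge1:\ A(n-1)\cdots A(0)\text{ has rank }1\}.$$

Thus $\tau$ is the first time at which all solutions of (1) agree up to additive constants. A word with a factor of rank 1 has rank 1.

## 4 Deterministic Spectral Theory

Throughout, $d=k!$. Let $M$ be a square matrix of size at most $k$ with finite entries. Let $\lambda(M)$ be the largest mean weight of a circuit. The *critical graph* is the union of the circuits attaining it. The *cyclicity* of one of its maximal strongly connected subgraphs (s.c.s.) is the gcd of the lengths of the circuits in that subgraph.

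**Definition 4.1** (see [9]). The *ultimate rank* $\rho(M)$ is the sum of the cyclicities of the s.c.s. of the critical graph. The matrix is *scs1-cyc1* if $\rho(M)=1$.

A strongly connected graph of cyclicity $c$ has at least $c$ nodes, with equality only for an elementary circuit. So $M$ has at least $\rho(M)$ critical nodes. If $M$ has size $r$, then $\rho(M)=r$ exactly when its critical graph is the graph of a permutation.

We use the following classical facts [2, 4].

**Theorem 4.2.**

1. *The only eigenvalue of $M$ is $\lambda(M)$. The least number of vectors generating its eigenvectors by (max,+) linear combinations is the number of s.c.s. of its critical graph.*
2. *The matrices $M$ and $M^d$ have the same critical nodes, and $(M^d)_{ii}=\lambda(M^d)=d\lambda(M)$ at each of them. The critical graph of $M^d$ has $\rho(M)$ s.c.s.*

**Lemma 4.3.** *Let $X,Y$ have finite entries, with $XY$ and $YX$ square of sizes at most $k$. Then $\lambda(XY)=\lambda(YX)$ and $\rho(XY)=\rho(YX)$.*

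*Proof.* The map $Y$ sends eigenvectors of $(XY)^d$ to eigenvectors of $(YX)^d$ with the same eigenvalue. Up to an additive constant, its inverse on these sets is $X(YX)^{d-1}$. Now apply Theorem 4.2. ∎

Let $u$ be a pattern and $r=\rho(u)$. Subtracting $d\lambda(u)$ from all entries of $u^d$ gives an integer matrix $U$ with $\lambda(U)=0$. Put $U^+=U\oplus\cdots\oplus U^k$, and choose one node in each s.c.s. of the critical graph of $U$. Let $R$ be the $k\times r$ matrix of the corresponding columns of $U^+$, and $L$ the $r\times k$ matrix of the corresponding rows. We call

$$E=RL$$

the *limit* of $u$. The columns of $R$ are columns of $E$, and the rows of $L$ are rows of $E$. The next lemma is a crude form of the bounds in [10, 16].

**Lemma 4.4.** *A path from $j$ to $i$ in the graph of $U$ that meets a critical node has weight at most $E_{ij}$. Moreover $U^m\ge E$ for $m\ge2k$, and $U^m=E$ for $m\ge5k^2W$.*

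*Proof.* At a critical node we can insert a closed path of weight $0$ through the chosen node of its s.c.s. This gives the first claim. Padding with the loop of weight $0$ at a chosen node gives the second.

By (3), the entries of $U$ lie in $[-2W,2W]$, so $E_{ij}\ge-4W$. A path of length $m$ that avoids the critical nodes splits into fewer than $k$ arcs and at least $(m-k)/k$ elementary circuits. Each of these circuits has weight at most $-1$. For $m\ge5k^2W$, the weight of the path is therefore at most $2(k-1)W-(m-k)/k\le-4W$. ∎

Up to an additive constant, $E$ is thus a pattern of length $5dk^2W|u|$. It has rank 1 if $u$ is scs1-cyc1. Conversely, a matrix of rank 1 is scs1-cyc1, because its critical graph is complete, with loops, on the indices maximizing $a_i+a'_i$.

## 5 Presentation of the Results

### 5.1 Statements

Consider all models of size $(k,W)$ with the MLP.

- $S(k,W)$ is the largest length of a shortest scs1-cyc1 pattern.
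- $N(k,W)$ is the largest length of a shortest pattern of rank 1.
- $T(k,W,p)$ is the supremum of $\mathbb E\tau$ over these models and over the laws giving each letter probability at least $p$.

In all bounds, $c$ and $C$ denote positive constants depending only on $k$. They may change from line to line.

**Theorem 5.1.** *For $k\ge2$ and $W\ge3k$,*

$$cW^{\lfloor k/2\rfloor-1}\le S(k,W)\le CW^{\lfloor k/2\rfloor-1},\qquad cW^{\lfloor k/2\rfloor}\le N(k,W)\le CW^{\lfloor k/2\rfloor}.$$

**Theorem 5.2.** *For $k\ge3$, $W\ge3k$ and $0<p\le1/k$,*

$$p^{-cW^{\lfloor (k-1)/2\rfloor}}\le T(k,W,p)\le p^{-CW^{\lfloor (k-1)/2\rfloor}}.$$

In particular, in dimensions 2 and 3 the criterion of [13] can be tested on patterns whose length does not depend on $W$. This fails from dimension 4 on.

Both lower bounds use matrices assembled from the maps of Section 2. We replace each entry $-\infty$ by the *filler* $-4\ell b$, which gives models of size $(k,5\ell b)$. The other entries are at least $-\ell b$, so the following holds when such a matrix acts on a vector $z$.

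**(F)** If a row has a non-filler entry in a column $j$ with $z_j\ge\max z-2\ell b$, then no filler attains the maximum in that row.

### 5.2 Long patterns

**Example 5.3.** In dimension $2\ell$, take the $\ell$ block diagonal matrices

$$A_j=\operatorname{diag}(F_j,F_j)\quad(j<\ell),\qquad A_\ell=\operatorname{diag}(F_\ell,F'_\ell),$$

completed with fillers.

**Proposition 5.4.** *This model has the MLP. Each of its patterns of rank 1 has length at least $b(b+1)^{\ell-1}$.*

*Proof.* Consider a vector $(x,x+t)$ with $x\in\mathcal K$ and $|t|\le b$. By (F), the fillers play no role. By Lemma 2.1, $A_j$ maps it to $(F_jx,F_jx+t')$, where $t'=t+1$ at a tick and $t'=t$ otherwise.

Start from $(x^*,x^*)$ and from $(x^*,x^*-1)$. By (2), a word of length less than $b(b+1)^{\ell-1}$ produces fewer than $b$ ticks. The two images then have the same first half and different second halves. So the word does not have rank 1.

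For the MLP, let $u$ be the countdown followed by $A_\ell$, and let $z=(x^*,x^*)$. Then $uz=(x^*-1,x^*)\le z$. Hence $u$ has no positive circuit, and every arc $j\to i$ of a circuit of weight $0$ satisfies $u_{ij}+z_j=z_i$. For such an arc, $i$ lies in the second half. By (F), a path realizing $u_{ij}$ uses no filler.

The circuits of weight $0$ of $u$ are therefore those of $G$, the product of the second diagonal blocks without fillers. The last factor to act is $F'_\ell$, so $G_{ij}=x^*_i+\beta_j$ for some $\beta_j\in\mathbb Z\cup\{-\infty\}$. Since $Gx^*=x^*$, we have $\max_j(\beta_j+x_j^*)=0$. The critical graph of $u$ is complete, with loops, on the indices attaining this maximum. Thus $u$ is scs1-cyc1. ∎

The dimension of any model can be raised by one by duplicating the last row and the last column of each letter. This operation commutes with products. A matrix has rank 1 after it if and only if it had rank 1 before.

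Now take $\ell=\lfloor k/2\rfloor$ and $b=\lfloor W/(5\ell)\rfloor\ge1$. Proposition 5.4 gives $N(k,W)\ge b^\ell\ge cW^\ell$. Lemma 4.4 gives $N(k,W)\le5dk^2W\,S(k,W)$. This proves both lower bounds of Theorem 5.1.

### 5.3 Slow coupling

The next example uses two equal blocks and one neutral coordinate. This arrangement comes from the undecidability proof in [6]. We add a letter that cancels the progress made so far.

**Example 5.5.** In dimension $2\ell+1$, take

$$A_j(x,y,\zeta)=(F_jx,F_jy,\zeta)\quad(1\le j\le\ell),\qquad A_0(x,y,\zeta)=(x,y,x_\ell),$$

completed with fillers. Let $p\le1/(2\ell+1)$. Give probability $p$ to each of $A_1,\dots,A_\ell$, and probability $1-\ell p$ to $A_0$.

**Proposition 5.6.** *This model has the MLP, and $\mathbb E\tau\ge(\ell p)^{-b^\ell}$.*

*Proof.* The countdown followed by $A_\ell$ maps $(x^*,x^*,0)$ to $(x^*-1,x^*-1,0)$. This pattern has a loop of weight $0$ at the last node. As in the previous proof, no circuit is positive and no other node is critical. So the pattern is scs1-cyc1.

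Start from $(x^*,x^*+t,0)$ with $t\in\{0,-1\}$. Let $e$ count the ticks since the last $A_0$, or since the start if there has been none. We claim that, as long as $e$ has not exceeded $b$, the state has the form

$$(x,x+t,\zeta),\qquad \zeta\le x_\ell+e,$$

where $x\in\mathcal K$ is the state of the counter.

In such a state, all coordinates are at most $x_\ell+\ell b$, and the first $2\ell$ are at least $x_\ell-1$. By (F), fillers play no role in the first $2\ell$ rows. In the last row they contribute at most $x_\ell-3\ell b$, which is below the new value of $x_\ell$. Finally, $x_\ell$ drops by one at a tick and does not drop at other steps. The claim follows by induction.

The trajectories for $t=0$ and $t=-1$ cannot agree up to a constant until $b+1$ ticks have occurred with no $A_0$ between them. By (2), this requires a run of at least $b^\ell$ letters different from $A_0$. The mean waiting time for such a run is $\sum_{i=1}^{b^\ell}(\ell p)^{-i}$. ∎

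Take $\ell=\lfloor(k-1)/2\rfloor$ and $b=\lfloor W/(5\ell)\rfloor$, and duplicate a coordinate if $k$ is even. For $p\le1/k$ we have $\ell p\le p^{\,1-\log\ell/\log k}$. The lower bound of Theorem 5.2 follows.

**Remark.** With $W=5k$ and $p=1/k$, the mean coupling time is at least $2^{2^{\lfloor(k-1)/2\rfloor}}$. Convergence in total variation is slow as well, since the difference between the two blocks keeps its initial value $t$ until the long run occurs.

## 6 Converse Theorems

In this section $\mathcal A$ is a model of size $(k,W)$ with the MLP. We put $h=\lfloor k/2\rfloor$ and $\kappa=2^{k^2}+dk+3$. We lower the ultimate rank step by step, using the following proposition.

**Proposition 6.1.** *Let $u$ be a pattern with $\rho(u)=r\ge2$ and limit $E$. Let $1\le\nu\le r$ and*

$$n=\kappa\,2^k(2W+1)^{\lfloor(k-\nu)/r\rfloor}.$$

*Assume that all patterns of length at most $n$ have ultimate rank at least $\nu$. Then there are words $w_1,\dots,w_j$ of length at most $n$, with $1\le j\le r$, such that*

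$$\rho(Ew_j\cdots Ew_1)<r.$$

*Proof.* See the Appendix, §8.2. ∎

Each use of a limit multiplies the length by a factor of order $W$. When $r>k/2$, this cost can be avoided.

**Lemma 6.2.** *Let $u$ be a pattern with $\rho(u)>k/2$, and let $U$ and $E$ be as in Section 4. Fix words $w_1,\dots,w_j$. Call a period any product $U^{t_j}w_j\cdots U^{t_1}w_1$ with $1\le t_i\le2k$. If all products of between $1$ and $k$ periods have ultimate rank greater than $k/2$, then*

$$\rho(U^{2k}w_j\cdots U^{2k}w_1)=\rho(Ew_j\cdots Ew_1).$$

*Proof.* See the Appendix, §8.3. ∎

**Theorem 6.3.** *For each $r\in\{1,\dots,k\}$, there is a pattern $u$ with $\rho(u)\le r$ and $|u|\le CW^{\max(0,h-r)}$.*

*Proof.* For $r=k$, take any letter. Given a suitable $u$ for some $r\ge2$, we construct one for $r-1$. We may assume that $\rho(u)=r$.

Apply Proposition 6.1 with $\nu=r$. Here $n\le CW^{a-1}$, where $a=\lfloor k/r\rfloor$. Either some pattern of length at most $n$ has ultimate rank less than $r$, or we obtain the words $w_1,\dots,w_j$.

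Suppose that $r>k/2$. Then $a=1$, so $n$ and $|u|$ are at most $C$. In the second alternative, Lemma 6.2 shows that some product of at most $k$ periods has ultimate rank less than $r$. In both alternatives the new pattern has length at most $C$.

Suppose that $r\le k/2$. By Lemma 4.4, the new pattern has length at most $C(W|u|+W^{a-1})$. Since $(a-2)(r-2)\ge0$ and $ar\le k$, we have $a+r\le h+2$. The length is therefore at most $CW^{h-r+1}$. ∎

The case $r=1$, together with Lemma 4.4, completes the proof of Theorem 5.1. The next result completes that of Theorem 5.2.

**Theorem 6.4.** *Let $k\ge3$ and $h'=\lfloor(k-1)/2\rfloor$. If every letter has probability at least $p$, where $p\le1/2$, then $\mathbb E\tau\le p^{-CW^{h'}}$.*

*Proof.* Take $u$ from Theorem 6.3 with $r=2$. Its limit $E=RL$ is, up to a constant, a pattern of length at most $CW^{\max(1,h-1)}\le CW^{h'}$. If $\rho(u)=1$, this pattern has rank 1. The mean waiting time for a given word of length $m$ is at most $mp^{-m}$, which settles this case.

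Suppose that $\rho(u)=2$. The hypothesis of Proposition 6.1 is automatic for $\nu=1$. We obtain a scs1-cyc1 pattern $v$ with $|v|\le CW^{h'}$ and $v=RY$, where $Y$ is a $2\times k$ integer matrix.

Cut the random sequence into blocks of length $|v|$. Each block spells $v$ with probability $q\ge p^{|v|}$. The words $w^{(1)},w^{(2)},\dots$ between successive such blocks are i.i.d., and each is empty with probability $q$. Put $B_i=Yw^{(i)}R$, so that

$$vw^{(m)}v\cdots w^{(1)}v=RB_m\cdots B_1Y.$$

Let $m^*$ be the first $m$ for which $B_m\cdots B_1$ has rank 1. Wald's identity gives

$$\mathbb E\tau\le|v|(1+\mathbb Em^*)/q.\tag{4}$$

A $2\times2$ matrix $B$ acts on $\xi=x_1-x_2$ by

$$\psi_B(\xi)=\max(B_{11}+\xi,B_{12})-\max(B_{21}+\xi,B_{22}).$$

This function has slope $\pm1$ between its two breakpoints and slope $0$ elsewhere. It is constant exactly when $B$ has rank 1. For the matrices $B_i$, the breakpoints are integers in $[-W,W]$, because the rows of $R$ have spread at most $W$.

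Let $I=(\mathbb Z+\frac12)\cap[-W,W]$. Keeping only the points of $I$ where the slope is non-zero and the image lies in $I$, we view $\psi_B$ as a partial injection of $I$. Iterating the maps $\psi_{B_i}$ gives a Markov chain on $I$, killed when the map is undefined. If $B_m\cdots B_1$ does not have rank 1, its slope is non-zero at some point of $I$, and that point survives $m-1$ steps. Hence

$$\mathbb Em^*\le1+\sum_{\xi\in I}\varphi(\xi),$$

where $\varphi(\xi)$ is the mean lifetime from $\xi$, counting the killing step.

By Lemma 4.3, $G=YR$ is scs1-cyc1, so one of its powers has rank 1. Its partial injection therefore has no cycle, and is a disjoint union of paths with at most $2W$ points. Since $B_i=G$ with probability at least $q$, the function $\varphi$ is finite.

Let $T_B\varphi=\varphi\circ\psi_B$ where the partial injection is defined, and $0$ elsewhere. Then $\varphi=1+\mathbb E\,T_{B_1}\varphi$. In $\ell^2(I)$, injectivity gives $\langle\varphi,T_B\varphi\rangle\le\|\varphi\|^2$. The largest adjacency eigenvalue of a path with $m$ points is $2\cos(\pi/(m+1))$, so

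$$\langle\varphi,T_G\varphi\rangle\le\cos\Bigl(\frac{\pi}{2W+1}\Bigr)\|\varphi\|^2\le\Bigl(1-\frac2{(2W+1)^2}\Bigr)\|\varphi\|^2.$$

It follows that

$$\sum_I\varphi=\|\varphi\|^2-\mathbb E\langle\varphi,T_{B_1}\varphi\rangle\ge\frac{2q}{(2W+1)^2}\cdot\frac{(\sum_I\varphi)^2}{2W}.$$

Thus $\sum_I\varphi\le9W^3/q$. By (4), $\mathbb E\tau\le11|v|W^3p^{-2|v|}\le p^{-CW^{h'}}$. ∎

## 7 With Infinite Entries

Theorems 5.1 and 5.2 remain true for models with a *fixed, irreducible and aperiodic structure*. This means that the entries lie in $\{0,\dots,W\}\cup\{-\infty\}$, that all letters have their finite entries in the same positions, and that the common graph is strongly connected with cyclicity 1. The matrices of the basic cyclic Jackson network in [13], with integer service times at most $W$, are of this kind.

Indeed, by Wielandt's bound, every product of $k^2$ letters has finite entries. These products form a model of size $(k,k^2W)$, whose letters have probability at least $p^{k^2}$. It inherits the MLP, because a pattern of rank 1 can be extended to a length divisible by $k^2$. The upper bounds apply to this new model. The lower bounds persist, since matrices with finite entries are a special case.

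Some restriction on the infinite entries is necessary. Without one, the existence of a product of ultimate rank 1 is undecidable for seven integer matrices of size $1109$ [6, Theorem 4]. The length of a shortest such product then has no computable bound.

**Remark.** We have not optimized the dependence of the constants on $k$. Our examples use about $k/2$ letters, and we do not determine the exponents for two letters.

## 8 Appendix

### 8.1 Matrices of maximal ultimate rank

Call a square matrix *balanced* if its largest entry occurs exactly once in each row and each column. A matrix of rank 1 and of size at least 2 is not balanced.

The following lemma is a form of the description of semigroups of maximal ultimate rank by Guillon, Izhakian, Mairesse & Merlet [9]; see also [15]. We include a proof because we need the bound on the number of factors. The choice of $z$ is the strict visualization of [18].

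**Lemma 8.1.** *Let $\mathcal B$ be a finite set of $r\times r$ matrices with finite entries. Suppose that all products of between $1$ and $r$ of them have ultimate rank $r$. Then there is $z\in\mathbb R^r$ such that $(B_{ij}+z_j-z_i)_{ij}$ is balanced for every $B\in\mathcal B$.*

*Proof.* Normalize so that $\lambda(B)=0$ for $B\in\mathcal B$. Let $P$ be a product of at most $r$ factors. Its critical graph is a permutation, and this is the only permutation of weight at least $r\lambda(P)$. Realize its $r$ arcs by optimal paths through the factors. These paths are disjoint, since exchanging two tails would give another permutation of at least the same weight. Each factor thus contributes the weight of a permutation, which is at most $0$. Hence $\lambda(P)\le0$.

Consequently $H=\bigoplus_{B\in\mathcal B}B$ has no positive circuit. Let $H^*_{ij}$ be the largest weight of a path from $j$ to $i$, the empty path being allowed. Put $z_i=\frac1r\sum_lH^*_{il}$. Averaging the inequalities $H_{ij}+H^*_{jl}\le H^*_{il}$ gives $H_{ij}+z_j\le z_i$. Equality forces $H_{ij}+H^*_{ji}=0$, as the term $l=i$ shows.

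Replace each $B_{ij}$ by $B_{ij}+z_j-z_i$. All entries are now at most $0$, and the critical permutation $\sigma_B$ of $B$ consists of zeros. Every zero of $B$ lies on a circuit of weight $0$ of $H$.

Suppose that $B_{ij}=0$, where $i=\sigma_B(j')$ and $j'\ne j$. There is a product $P'$ of at most $r-1$ factors, possibly empty, with $P'_{ji}=0$. Put $P=P'B$. The composition $\sigma$ of the critical permutations of the factors consists of zeros of $P$, so it is the critical graph of $P$. Passing through $i$ gives

$$P_{jj}=P_{jj'}=P_{\sigma(j')j}=0.$$

The loop at $j$ forces $\sigma(j)=j$. But the circuit $j\to\sigma(j')\to\cdots\to j'\to j$ is also critical, which forces $\sigma(j')=j$. This is a contradiction. ∎

### 8.2 Proof of Proposition 6.1

Put $e=\lfloor(k-\nu)/r\rfloor$ and $Q=2^k(2W+1)^e$, so that $n=\kappa Q$. Suppose that the conclusion fails. By Lemma 4.3,

$$\rho\bigl((Lw_jR)\cdots(Lw_1R)\bigr)=\rho(Ew_j\cdots Ew_1).$$

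So Lemma 8.1 applies to the matrices $LwR$ with $|w|\le n$. Add $z_c$ to column $c$ of $R$ and subtract it from row $c$ of $L$. We then have

$$LwR\text{ is balanced whenever }|w|\le n.\tag{5}$$

We will show that $LwR$ is balanced for all $w$. This contradicts the MLP.

Let $f(w)$ be the largest entry of $LwR$. For $|w|\le n$ it equals $\lambda(LwR)$, which the rescaling has not changed. So it belongs to $\frac1d\mathbb Z$. For words $\alpha$ and $\omega$, put

$$x_i(\alpha)=\max_c(\alpha R)_{ic},\qquad y_i(\omega)=\max_c(L\omega)_{ci}.$$

These vectors have spread at most $W$, and

$$f(\omega\alpha)=\max_i\bigl(y_i(\omega)+x_i(\alpha)\bigr).\tag{6}$$

The next lemma says that a fraction $1/r$ of the coordinates suffices in (6).

**Lemma 8.2.** *Fix a word $\alpha$ and an integer $m\ge0$ with $m+|\alpha|\le n$. Let $J$ contain every index that attains the maximum in (6) for some $\omega$ with $|\omega|\le m$. Then there is a set $T$ with $1\le|T|\le|J|/r$, and an integer vector $\xi\in[-W,W]^T$ with first coordinate $0$, such that*

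$$f(\omega\alpha)-\max_{i\in T}\bigl(y_i(\omega)+\xi_i\bigr)$$

*is the same for all $\omega$ with $|\omega|\le m$.*

*Proof.* Colour each $i\in J$ with an index $c(i)$ such that $x_i(\alpha)=(\alpha R)_{ic(i)}$. Fix a colour $c$ and a word $\omega$ with $|\omega|\le m$. By (5), the largest entry of $L\omega\alpha R$ occurs in column $c$. So for some $c'$ and $i$,

$$f(\omega\alpha)=(L\omega)_{c'i}+(\alpha R)_{ic}.$$

This index $i$ attains the maximum in (6), so it lies in $J$. The entry in position $(c',c(i))$ is at least as large, and (5) forces $c(i)=c$.

Thus every colour class contains a maximizer of (6), for every such $\omega$. Take for $T$ a smallest class. On $T$, the vector $x(\alpha)$ agrees with one column of $\alpha R$. The coordinates of that column differ by integers of absolute value at most $W$. ∎

We call $(T,\xi)$ a *signature* of $\alpha$. There are at most $2^k(2W+1)^{a-1}$ signatures with $|T|\le a$.

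**Step 1: a small deterministic machine computes $f$ on short words.** The construction follows the idea of Angluin's observation tables [1]. Call two words $\alpha,\alpha'$ of length at most $Q$ equivalent if

$$f(\omega\alpha)-f(\alpha)=f(\omega\alpha')-f(\alpha')\qquad\text{for all }|\omega|\le n-Q.$$

Apply Lemma 8.2 with $J=\{1,\dots,k\}$. Since $\lfloor k/r\rfloor\le e+1$, there are at most $Q$ classes.

Begin a list with the empty word. Whenever $\alpha$ is listed, $A$ is a letter and $A\alpha$ is equivalent to no listed word, add $A\alpha$. The process stops with at most $Q$ words, each of length less than $Q$. These words are the states of a machine, whose initial state is the empty word $\emptyset$. On reading $A$ in state $\alpha$, the machine outputs $f(A\alpha)-f(\alpha)$ and moves to the state equivalent to $A\alpha$.

By induction on $|\omega|\le n-Q$, the total output along $\omega$ from state $\alpha$ is $f(\omega\alpha)-f(\alpha)$. Let $g(w)$ be $f(\emptyset)$ plus the total output along $w$ from the initial state. Then

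$$f(w)=g(w)\qquad\text{for }|w|\le n-Q=(2^{k^2}+dk+2)Q.\tag{7}$$

Minimize the machine, and write $g_s(\omega)$ for the total output along $\omega$ from a state $s$. There are at most $Q$ states, and each is reached by a word of length less than $Q$. By Moore's theorem [17], a state $s$ is determined by the values $g_s(\omega)$ for $|\omega|\le Q$. All outputs lie in $\frac1d\mathbb Z$.

**Step 2: no circuit gains on the machine.** We claim that if a pattern $v$ leads from a state $s$ back to $s$, then $v_{ii}\le g_s(v)$ for all $i$.

Take a counterexample $(v,s,i)$ with $v$ as short as possible, and a closed path realizing $v_{ii}$. Apart from the endpoints, the pairs (node, state) along this path are distinct. Otherwise the path would split into two shorter closed paths, one of which gives a counterexample. So $|v|$ is at most $k$ times the number of states visited. In particular $|v|\le kQ$.

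Let $s'$ be a visited state, reached by a word $\alpha$ of length less than $Q$. Let $v'$ be a rotation of $v$ that starts at a visit to $s'$. Rotating the closed path shows that $\lambda(v')>g_{s'}(v')$. By hypothesis, $v'$ has at least $\nu$ critical nodes.

None of these nodes attains the maximum in (6) for any $\omega$ with $|\omega|\le Q$. If one did, Theorem 4.2 would give

$$f(\omega v'^d\alpha)\ge f(\omega\alpha)+d\lambda(v')>g(\omega\alpha)+d\,g_{s'}(v')=g(\omega v'^d\alpha),$$

contrary to (7).

We can therefore use Lemma 8.2 with $m=Q$ and $|J|\le k-\nu$. It gives a signature with $|T|\le e$. This signature determines $g_{s'}$ on words of length at most $Q$, and hence determines $s'$. So at most $Q/(2W+1)$ states are visited, and

$$|v|\le\frac{kQ}{2W+1}.$$

Now let $\alpha$ reach $s$, with $|\alpha|<Q$, and put $m=d(2W+1)$. Then $|v^m\alpha|\le(dk+1)Q$. Since $v_{ii}-g_s(v)\ge1/d$,

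$$f(v^m\alpha)\ge y_i(\emptyset)+m\,v_{ii}+x_i(\alpha)\ge f(\alpha)-2W+m\,g_s(v)+(2W+1)>g(v^m\alpha).$$

This contradicts (7) and proves the claim.

**Step 3: $f\le g$ on all words.** Take a shortest $w$ with $f(w)>g(w)$. By (7), $|w|>kQ$. An optimal path for $f(w)$ therefore repeats a pair (node, state). Delete the part between the two occurrences. By Step 2, the path loses no more weight than $g$ does. We obtain a shorter word on which $f>g$, a contradiction.

**Step 4: all words are balanced.** We keep only the paths without slack, as in the comparison of max-plus and min-plus automata in [12]. For a node $i$ and a state $s$, put

$$\mu(i,s)=\sup\{(\alpha R)_{ic}-g(\alpha):\ \alpha\text{ reaches }s,\ 1\le c\le r\}.$$

By Step 3, for all $\omega$ and $c'$,

$$(L\omega)_{c'i}+\mu(i,s)\le g_s(\omega).\tag{8}$$

Define the *type* of $\alpha$ as its state $s$, together with the set of pairs $(i,c)$ for which $(\alpha R)_{ic}-g(\alpha)=\mu(i,s)$. There are at most $2^{k^2}Q$ types.

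Let $Z(w)$ be the set of positions where $LwR$ takes the value $g(w)$. A position $(c',c)$ belongs to $Z(\omega\alpha)$ exactly when, for some $i$, the pair $(i,c)$ belongs to the type of $\alpha$ and (8) is an equality. So $Z(\omega\alpha)$ depends only on $\omega$ and on the type of $\alpha$.

A word longer than $2^{k^2}Q$ has two distinct right factors of the same type. Deleting the letters between them does not change $Z$. Hence for every $w$ we have $Z(w)=Z(w')$ for some $w'$ of length at most $2^{k^2}Q$. By (5) and (7), this set is the graph of a permutation. By Step 3, no entry of $LwR$ exceeds $g(w)$. So $LwR$ is balanced, which is the required contradiction. ∎

### 8.3 Proof of Lemma 6.2

For a product $v$ of $m$ periods, let $t(v)$ be the sum of its exponents. Its *score* is the pair $(\lambda(v)/m,\ t(v)/m)$. We order scores lexicographically.

The largest score over all $m$ is attained with $m\le k$. To see this, realize a critical circuit of $v$ as a closed path through a power of $v$. Record the nodes at the ends of the periods. Cutting at repeated nodes splits the path into closed pieces of at most $k$ periods. The score of $v$ is a convex combination of the pairs (weight per period, exponent sum per period) of these pieces. So one piece gives a product whose score is at least that of $v$.

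Let $v$ have the largest score and $m\le k$ periods. Suppose that one of its exponents is less than $2k$. Rotate $v$ into a product $v'$ in which that power of $U$ acts first. By the hypothesis and Lemma 4.3, $v'$ has more than $k/2$ critical nodes. So does $U$, and they share a critical node $i$. Then $(v'^d)_{ii}=d\lambda(v)$ and $U_{ii}=0$, whence

$$\lambda(v'^dU)\ge d\lambda(v).$$

But $v'^dU$ is a rotation of a product of $dm$ periods with exponent sum $d\,t(v)+1$. This product has a larger score than $v$, a contradiction.

All exponents of $v$ thus equal $2k$. Putting $P=U^{2k}w_j\cdots U^{2k}w_1$, we conclude that every product of $m$ periods has eigenvalue at most $m\lambda(P)$, for every $m$.

Take a critical circuit of $P$, of length $m$, and realize it by an optimal closed path through the factors. In each block $U^{2k}$ this path meets a critical node of $U$. Otherwise it would contain an elementary circuit of $U$ of negative weight. Deleting that circuit would give a product of $m$ periods with eigenvalue greater than $m\lambda(P)$.

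By Lemma 4.4, the circuit therefore has weight at least $m\lambda(P)$ in $P_\infty=Ew_j\cdots Ew_1$. The same lemma gives $P_\infty\le P$. So $P$ and $P_\infty$ have the same eigenvalue and the same critical circuits, and hence the same ultimate rank. ∎
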